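# Robust Online Control of Underactuated Systems via Rare Switching

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online control of an unknown linear system with $d$ states and $m$ inputs under adversarial misspecification of relative size $h$. Chen, Ghai, Hazan and Megretski (2021) tolerate $h\asymp1/\sqrt d$ for fully actuated systems. They ask whether efficient, optimally robust control is possible for underactuated systems, and whether the margin can be independent of the dimension. We show that the margin $1/\gamma$ of a known system can be approached without knowing the system, at a price set by the number of inputs. For every fixed $\gamma$ and $h<1/\gamma$, a deterministic controller with polynomial time per step has $\ell_2$-gain $\Gamma$ with $\log\Gamma\le\widetilde O(d)\,e^{O(m^2)}$. For $h$ below a constant depending on $\gamma$, a second controller achieves $\log\Gamma\le\widetilde O(d)\,\mathrm{poly}(m)\,e^{O(h^2m)}$. Lower bounds show that the exponent $h^2m$ is optimal, and that $m^2$ is optimal near the full margin when $\gamma\ge7$. For fully actuated systems we tolerate every $h<1$ with $\log\Gamma=\widetilde O(d)$. The controllers build on the loss-triggered switching that Xiong, Wang and Yang (2023) developed for reinforcement learning.

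## 1 Introduction

Linear models are a standard basis for feedback design, but they are rarely exact. When the model is known, its errors are well understood. If a controller amplifies disturbances by at most $\gamma$, the small gain theorem (Zames, 1966) shows that it tolerates unmodeled dynamics of any relative size $h<1/\gamma$.

When the model must be learned along a single trajectory, the unmodeled dynamics also corrupt the data. The corruption grows with the state, so it does not average out, and it can destabilize classical adaptive schemes (Rohrs et al., 1985). The small gain theorem now helps little, because learning alone can force a transient exponential in the dimension (Chen and Hazan, 2021).

Two approaches go further. The search method of Cusumano and Poolla (1988) tolerates constant $h$, but its gain bound is doubly exponential in the state dimension $d$. Chen, Ghai, Hazan and Megretski (2021) give an efficient controller with singly exponential gain, but need an invertible input matrix and $h\le1/(12\sqrt d)$. They name the underactuated case as their most important open problem, and ask for optimal and dimension-free robustness. We therefore consider the following question:

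> **Can an unknown underactuated system be controlled with the robustness of a known one, and how large a transient does this require?**

We show that it can, and that the doubly exponential part of the cost depends on the number of inputs $m$ and not on $d$. In particular, with a bounded number of inputs, any fixed fraction of the optimal margin is available at gain $\exp(\widetilde O(d))$.

Our starting point is the work of Xiong, Wang and Yang (2023) on reinforcement learning with adaptivity constraints. They keep a hypothesis until its in-sample loss crosses a threshold, and charge each switch to an eluder-type bound on the cumulative squared error. The same bound shows that few batches of a fixed schedule are bad. In control, each switch can multiply the energy of the state, so a bound on switches becomes a bound on the logarithm of the gain.

**Table 1.** Comparison with earlier work. Here $M$ bounds the system matrices and $\iota=\log(2dM)$. We treat $\gamma$ and $1-\gamma h$ as constants.

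| | Systems | Misspecification | Logarithm of the gain |
|---|---|---|---|
| Cusumano and Poolla (1988) | general | constant | exponential in $d$ |
| Chen et al. (2021) | fully actuated | $h\le1/(12\sqrt d)$ | $O(d\iota)$ |
| Corollary 4.4 | fully actuated | any $h<1$ | $O(d\iota^2)$ |
| Theorem 4.3 | general | $h$ below a constant | $d\iota^2\,\mathrm{poly}(m)\,e^{O(h^2m)}$ |
| Theorem 5.1 | general | any $h<1/\gamma$ | $d\iota^2e^{O(m^2)}$ |
| Theorem 6.1(a) | general | $h^2m\gg\log m$ | at least $e^{\Omega(h^2m)}$ |
| Theorem 6.1(b) | general | $h$ near $1/\gamma$ | at least $e^{\Omega(m^2)}$ |

Our contributions are as follows.

- We prove a deterministic eluder condition for regression on energy-normalized data. It makes all our margins independent of $d$ and $M$.
- We give a rare switching controller with singly exponential gain at $h\asymp1/\sqrt m$, and an optimal trade-off for larger $h$ up to a constant. The same switching rule attains the optimal margin for fully actuated systems.
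- We give a batched controller that tolerates every $h<1/\gamma$.
- We show that the optimal exponent changes from order $m$ to order $m^2$ as $h$ grows toward $1/\gamma$.

**Related Works.** Appendix A discusses the literature and the origins of the tools we use.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm, $x_{a:b}$ for the concatenation of $x_a,\dots,x_b$, and $\mathbf 1_i$ for the $i$-th basis vector. The letters $c,C$ denote positive absolute constants.

**Misspecified Linear Systems.** Following Chen et al. (2021), the state $x_t\in\mathbb R^d$ and input $u_t\in\mathbb R^m$, with $1\le m\le d$, satisfy $x_0=0$ and

$$x_{t+1}=Ax_t+Bu_t+w_t+f_t,\qquad \|w_{0:t}\|\le h\,s_t\ \text{ for all }t,\qquad s_t:=\|x_{0:t}\|. \tag{1}$$

The misspecification $w_t$ is an arbitrary function of $x_{0:t}$ obeying this budget. The disturbance $f$ is arbitrary and has unknown size. The controller observes only the states.

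A matrix $A_\star$ has *gain at most $\gamma$* if every solution of $x_{t+1}=A_\star x_t+e_t$ satisfies

$$\|x_{0:t}\|\le\gamma\,\|(x_0,e_{0:t-1})\|\quad\text{for all }t. \tag{2}$$

This is the usual $H_\infty$ bound. It implies $\gamma\ge1$ and $\|A_\star\|\le\gamma$.

**Assumption 2.1 (Stabilizability).** For known $M,\gamma\ge1$, there is an unknown $K^\star$ such that $\|A\|,\|B\|,\|K^\star\|\le M$ and $A_\star=A+BK^\star$ has gain at most $\gamma$.

**Learning Goal.** The gain $\Gamma$ of a controller is the least number with $\|x_{0:T}\|\le\Gamma\|f_{0:T-1}\|$ for all such systems and all $w,f,T$. We write $\Gamma^*$ for its infimum over deterministic controllers that know $M,\gamma,h$, and set $\rho=\gamma h$.

Finite gain requires $\rho<1$ even if the system is known, as the example $A=(1-1/\gamma)I$, $B=0$, $w_t=x_t/\gamma$ shows. We assume $\rho<1$ throughout.

Running time is counted in real arithmetic. Matrix factorizations and strictly feasible semidefinite programs are treated as polynomial-time primitives.

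## 3 Matched Plants and an Eluder Condition

We first reduce to systems whose input directions are known. Let $E\in\mathbb R^{d\times r}$, $r\le m$, be a known matrix with orthonormal columns. Put

$$\Pi=I-EE^\top,\qquad A_0=\Pi A_\star,\qquad K_0=E^\top A_\star .$$

Then $A_0+EK_0=A_\star$ and $\|A_0\|,\|K_0\|\le\gamma$. A *matched plant* has input $\nu_t$, disturbance $\omega_t$ and dynamics

$$x_{t+1}=A_0x_t+E(\Theta^\star x_t+\nu_t)+\omega_t. \tag{3}$$

Here $A_\star$ is any unknown matrix of gain at most $\gamma$, and $\Theta^\star$ is unknown with $\|\Theta^\star\|\le M$. The plant is *normalized* if $\Theta^\star=0$.

**Definition 3.1 (Regulator).** Let $0<a\le1$ and $G,\Lambda\ge1$. A controller is an *$(a,G,\Lambda)$-regulator* for a family of plants if, when started at any time $t_0$ with $s_{t_0}>0$,

$$\|\omega_{t_0:t}\|\le as_t\ \ \forall t\ge t_0\quad\Longrightarrow\quad s_t\le Gs_{t_0}\ \text{ and }\ \|\nu_{t_0:t}\|\le\Lambda s_t\ \ \forall t\ge t_0 .$$

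The conclusion at time $t$ needs the hypothesis only up to time $t-1$, since the disturbance can be continued by zero. We refer to this as *causality*. We also use the one-step bound

$$\|\nu_t\|\le\Lambda s_t,\ \ \|\omega_t\|\le s_t\quad\Longrightarrow\quad s_{t+1}\le(2+\gamma+M+\Lambda)s_t. \tag{4}$$

If $r=0$ and $\gamma a<1$, then (2) gives $s_t\le2\gamma s_{t_0}/(1-\gamma a)$ with no input. We therefore construct regulators only for $r\ge1$.

**Lemma 3.2 (Reduction).** *Let $h<a\le1$. Given an $(a,G,\Lambda)$-regulator for the matched plants of each $E$, there is a controller for (1), with polynomial overhead per step, such that*

$$\log\Gamma\le2\log G+Cm\log\frac{2mM\Lambda}{a-h}.$$

*For systems with $m=d$ and $\|B^{-1}\|\le M$, regulators are needed only for $r=d$.*

The large unknown $\Theta^\star$ can be learned by regression, because we observe

$$y_t:=E^\top x_{t+1}-\nu_t=\Theta^\star x_t+E^\top\omega_t .$$

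The *block* of a time interval $[\tau,t]$ is the pair $X=[x_\tau,\dots,x_t]/s_t$, $Y=[y_\tau,\dots,y_t]/s_t$. Under the hypothesis of Definition 3.1, we have $\|X\|_F\le1$ and $Y=\Theta^\star X+W$ with $\|W\|_F\le a$.

Suppose we play $\nu_i=v_i-\Theta x_i$ throughout $[\tau,t]$. Then the state follows the normalized plant

$$x_{i+1}=A_0x_i+Ev_i+e_i,\qquad e_i=\Pi\omega_i+E(y_i-\Theta x_i). \tag{5}$$

The two parts of $e_i$ are orthogonal, so

$$\|e_{\tau:t}\|^2=\|\omega_{\tau:t}\|^2+\big(\|Y-\Theta X\|_F^2-\|W\|_F^2\big)s_t^2. \tag{6}$$

Thus not knowing $\Theta^\star$ costs exactly the excess in-sample loss of $\Theta$. The next lemma shows that this excess must often be small. Define

$$J(d,M,a,\eta)=\Big\lceil Cd\eta^{-2}\log\frac{2M}{a\eta}\Big\rceil .$$

**Lemma 3.3 (Eluder Condition).** *Let $a,\eta\in(0,1]$ and $J=J(d,M,a,\eta)$. For $j\le J$, let $X_j$ have $d$ rows and let $Y_j=\Theta^\star X_j+W_j$, where $\|X_j\|_F\le1$, $\|W_j\|_F\le a$ and $\|\Theta^\star\|\le M$. Define the ridge estimates*

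$$\Theta_j=\arg\min_\Theta\ \frac{a^2}{M^2}\|\Theta\|_F^2+\sum_{i<j}\|Y_i-\Theta X_i\|_F^2 .$$

*Then $\|\Theta_j\|\le M\sqrt{2J}$ for $j\le J$. Moreover, at least $\eta J/4$ of the blocks are* accurate, *meaning that*

$$\|Y_j-\Theta_jX_j\|_F^2\le\|W_j\|_F^2+\eta a^2 .$$

The lemma holds for adaptively chosen data. The quantities $d$ and $M$ affect the number of blocks, but not the threshold for accuracy.

## 4 Rare Switching and Dimension-Free Robustness

Our first algorithm runs an inner controller $\mathcal C$ designed for normalized plants. It changes its estimate only when the data refute it.

**Algorithm 1** (parameters $a,\eta$ and an inner controller $\mathcal C$)

1. Set $\Theta=0$ and $\tau=t_0$, and start $\mathcal C$.
2. At each time $t$, obtain $v_t$ from $\mathcal C$, play $\nu_t=v_t-\Theta x_t$, and observe $x_{t+1}$.
3. Let $(X,Y)$ be the block of $[\tau,t]$. If $\|Y-\Theta X\|_F^2>(1+\eta)a^2$, store the block and replace $\Theta$ by the ridge estimate on all stored blocks. Then set $\tau=t+1$ and restart $\mathcal C$.

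**Lemma 4.1.** *Let $J=J(d,M,a,\eta)$, and let $\mathcal C$ be a $(b,G,\Lambda)$-regulator for normalized plants. Suppose $b^2\ge(2+\eta)a^2$, or that $r=d$ and $b^2\ge(1+\eta)a^2$. Then Algorithm 1 is an $(a,G',\Lambda')$-regulator for matched plants, with*

$$\Lambda'=\sqrt J(\Lambda+2M),\qquad G'=\big(G(2+\gamma+M+\Lambda')\big)^J .$$

The inner controller lengthens its planning horizon one step at a time. At each horizon it identifies the closed-loop response to its own probes, again updating only when the loss is large. A probe of length $k$ has at most $mk$ coordinates, whatever $d$ is.

**Lemma 4.2.** *For $0<b\le c\gamma^{-9}$, normalized plants have a $(b,G,\Lambda)$-regulator with polynomial time per step and*

$$\log(G\Lambda)\le(2m\gamma)^C\log^2(1/b)\,\exp(C\gamma^{24}b^2m).$$

Combining these lemmas gives our first main result, proved in Appendix C.

**Theorem 4.3.** *Suppose Assumption 2.1 holds and $h\le c\gamma^{-9}$. There is a deterministic controller, using $\mathrm{poly}(d,\gamma,\log M)$ time per step, with*

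$$\log\Gamma\le d\log^2(2dM)\,(2m\gamma)^C\exp(C\gamma^{24}h^2m).$$

**Corollary 4.4.** *For fully actuated systems, meaning $m=d$ and $\|A\|,\|B\|,\|B^{-1}\|\le M$, and for every $h<1$, there is a deterministic polynomial-time controller with*

$$\log\Gamma\le\frac{Cd}{(1-h)^2}\log^2\frac{2dM}{1-h}.$$

The range $h<1$ is optimal. At $h=1$, a vector $w_t$ of norm $\|x_t\|$ aligned with $Ax_t+Bu_t$ prevents the state from shrinking.

**Comparison with Previous Algorithms.** Chen et al. (2021) estimate $A$ column by column. An error of order $h$ in each column can have spectral norm $h\sqrt d$, which limits their margin. Algorithm 1 never needs a small spectral error. By (6), a small loss on the realized trajectory suffices. The price is one extra logarithmic factor in $\log\Gamma$.

## 5 Batch Learning and the Full Margin

The test in Algorithm 1 loses a constant factor in the margin, because $\|W\|_F$ in (6) is not observed. To avoid this loss, we update on a fixed geometric schedule and use the fact that many batches are accurate. Set

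$$\eta=\frac{1-\rho}2,\qquad a=\frac{1-\eta}\gamma,\qquad J=J(d,M,a,\eta),\qquad\theta=\frac{\eta^3}{64\gamma^2},\qquad n=\Big\lceil\frac{4m\gamma^2}\theta\Big\rceil .$$

A *trial* of a matrix $K\in\mathbb R^{r\times d}$ consists of $J$ consecutive batches. Batch $j$ plays $\nu_t=(K-\Theta_j)x_t$, where $\Theta_j$ is the ridge estimate from the earlier blocks of this trial. A batch starting at $\tau$ ends after the first step $t$ with $s_t\ge(8\gamma/\eta)s_\tau$, and yields the block $(X_j,Y_j)$ of $[\tau,t]$. If all batches end, the trial returns $\Sigma=J^{-1}\sum_jX_jX_j^\top$.

**Algorithm 2.** Traverse the following tree of depth $n$ in depth-first order, starting from the root $K=0$.

1. On first visiting a node $K$, run its trial. If the trial ends, store an orthonormal eigenbasis $\phi_1,\dots,\phi_d$ of $\Sigma$, in decreasing order of eigenvalue.
2. The children of $K$ are the matrices $K+(g-K\phi_i)\phi_i^\top$, for $i\le\min(d,n)$ and $g\in\gamma\,\mathcal G\big(r,\sqrt\theta/(2\gamma)\big)$. The grid $\mathcal G$ is defined in Appendix B.

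**Theorem 5.1.** *Suppose Assumption 2.1 holds and $\rho=\gamma h<1$. Algorithm 2 combined with Lemma 3.2 is deterministic, uses $\mathrm{poly}(d,\gamma,(1-\rho)^{-1},\log M)$ time per step, and satisfies*

$$\log\Gamma\le d\log^2(2dM)\,\exp\Big(\frac{C\gamma^4m^2}{(1-\rho)^3}\log\frac{2\gamma}{1-\rho}\Big).$$

The proof is in Appendix D. The idea is that in an accurate batch the disturbance is too small to explain the growth of the state, so $K$ must differ from $K_0$ on the data. Since $K-K_0$ has at most $m$ rows, the difference shows on one of a few leading eigenvectors of $\Sigma$. The algorithm tries every such eigenvector and every approximate value of $K_0$ on it. For fixed $\gamma$ and $\rho$, there are $e^{O(m)}$ options, and $O(m)$ correct choices suffice.

## 6 Lower Bounds

**Theorem 6.1.** *Let $3\le\gamma\le M$ and $d\ge2m$.*

*(a) We have $\ \log\Gamma^*\ge\frac h2\big\lfloor\frac14e^{\rho^2m/36}\big\rfloor$.*

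*(b) Suppose $k=\lfloor m/2\rfloor\ge1$ and $\delta=\sqrt2\,\rho\,(1-2/\gamma)-1>0$. Then*

$$\log_2\Gamma^*\ge\frac1{2k}\Big\lfloor\frac{\delta^2}{18\gamma^2}\Big\lfloor\frac12e^{\delta^2k^2/24}\Big\rfloor\Big\rfloor .$$

*For each bound, every randomized controller suffers that amplification with probability at least $1/2$ on some system.*

Part (a) hides a single input direction. Part (b) hides an orthogonal matrix, and the adversary spreads its budget so that guessing a few rows of the matrix does not help. The proofs are in Appendix E.

Now fix $\gamma\ge7$, and let $M\ge\gamma$ and $d\ge2m$. Up to an additive $O(\log(d\log M))$, Theorems 4.3, 5.1 and 6.1 give

$$\log\log\Gamma^*=\begin{cases}\Theta(h^2m)&\text{if }h\le c\gamma^{-9},\\[2pt]\Theta(m^2)&\text{for fixed }\rho\text{ with }\ \dfrac{\gamma}{\sqrt2(\gamma-2)}<\rho<1.\end{cases}$$

The implied constants depend only on $\gamma$ and, in the second case, on $\rho$.

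## 7 Conclusion

An unknown stabilizable system can be controlled at every misspecification level below the known-model margin $1/\gamma$. The state dimension contributes only a singly exponential factor to the gain. The doubly exponential factor depends on the number of inputs, with exponent $\Theta(h^2m)$ for small $h$ and $\Theta(m^2)$ near the full margin.

We have not located the transition between these regimes. Between them, our bounds on the exponent are $\Omega(m)$ and $O(m^2)$. We have also not optimized the powers of $\gamma$, and we do not improve the dependence on $M$ obtained by Chen et al. (2021).

---

# Appendix

## A Related Work

**Robust Adaptive Control.** The closest work is Chen et al. (2021). We use their model, and Lemma 3.2 follows their large-input estimation of $B$ and their restart scheme. They also obtain constant robustness by least squares in one dimension. Rantzer (2023) gives robustness conditions for certainty equivalence in terms of excitation, and Li (2026) treats sufficiently small unmodeled dynamics in minimum-phase nonlinear stochastic systems. Ho et al. (2021) and Ho (2026) chase consistent models under bounded disturbances.

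Several ingredients are classical. These include data normalization (Ioannou and Sun, 2012), switching on prediction error (Morse et al., 1992), and searching through controllers (Fu and Barmish, 1986; Cusumano and Poolla, 1988). The projection in the proof of Lemma 4.2 is the parallel projection of Doyle et al. (1993).

**Learning with Adaptivity Constraints.** The switching rule of Algorithm 1 and the counting of good and bad batches are adapted from Xiong et al. (2023). Their theorems assume bounded losses and stochastic noise, so we prove Lemma 3.3 separately. Its proof uses the standard analysis of online ridge regression (Azoury and Warmuth, 2001) and the elliptical potential (Abbasi-Yadkori et al., 2011). Enumerating the corrections of a mistake-bounded learner resembles the experts of Ben-David et al. (2009). Theorem 6.1(a) adapts the hidden-direction arguments for misspecified features of Du et al. (2020) and Lattimore et al. (2020).

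## B Definition of the Grid

For $\epsilon\in(0,1]$, let

$$\mathcal G(p,\epsilon)=\{g\in(\epsilon/\sqrt p)\,\mathbb Z^p:\|g\|\le1\}.$$

Rounding toward zero shows that every point of the unit ball is within $\epsilon$ of this set. The underlying integer vectors have $\ell_1$ norm at most $p/\epsilon$, so

$$|\mathcal G(p,\epsilon)|\le2^p\binom{p+\lfloor p/\epsilon\rfloor}{p}\le(11/\epsilon)^p .$$

The grid can be listed lexicographically with polynomial delay and memory. Our controllers otherwise store only Gram matrices, the current finite-horizon controller, and one path of the search tree. This gives the stated time per step.

## C Proof of the Rare Switching Results

### C.1 Proof of Theorem 4.3

We may increase $h$ so that $h\ge c\gamma^{-12}m^{-1/2}$, which changes the claimed bound by a constant factor. Take $a=2h$, $\eta=1$ and $b=4h$. Then

$$\log(1/b)\le C\log(2m\gamma),\qquad J\le Cd\log(2Mm\gamma).$$

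Let $\mathcal C$ be the regulator of Lemma 4.2. By Lemma 4.1, Algorithm 1 is an $(a,G',\Lambda')$-regulator with

$$\log\Lambda'\le C\log(2JM\Lambda),\qquad\log G'\le CJ\big(\log(G\Lambda)+\log(2JM\gamma)\big).$$

Substituting the bound on $\log(G\Lambda)$ and applying Lemma 3.2 proves the theorem. ∎

### C.2 Proof of Corollary 4.4

The choice $K^\star=-B^{-1}A$ satisfies Assumption 2.1 with $\gamma=1$ and $M^2$ in place of $M$. By Lemma 3.2 we need only $r=d$, where the normalized plant is $x_{t+1}=Ev_t+e_t$.

Take $\eta=(1-h)/2$, $a=1-\eta$ and $b^2=1-\eta\ge(1+\eta)a^2$. The input $v_t=0$ gives $s_{t+1}^2\le s_{t_0}^2+b^2s_t^2$, so it is a $(b,\eta^{-1/2},1)$-regulator. Lemma 4.1 yields

$$\log G'\le CJ\log(2JM/\eta),\qquad J\le Cd\eta^{-2}\log(2M/\eta).$$

Lemma 3.2, with $a-h=\eta$, completes the proof. ∎

## D Proof of Theorem 5.1

We show that Algorithm 2 is a regulator at level $a$. Assume $\|\omega_{t_0:t}\|\le as_t$ for all $t\ge t_0$.

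**Completed Trials.** We claim that if the trial of $K$ ends, then $D=K-K_0$ satisfies

$$\operatorname{tr}(D\Sigma D^\top)\ge\theta. \tag{7}$$

Consider a batch $[\tau,t]$ whose block $(X_j,Y_j)$ is accurate. By (6),

$$\gamma\|e_{\tau:t}\|\le\sqrt{1+\eta}\,(1-\eta)s_t\le(1-\eta/2)s_t .$$

During this batch, (5) reads $x_{i+1}=A_\star x_i+EDx_i+e_i$. By (2) and $s_\tau\le\eta s_t/(8\gamma)$,

$$s_t\le s_\tau+\gamma\big(s_\tau+\|e_{\tau:t}\|+\|DX_j\|_Fs_t\big)\le\big(1-\eta/4+\gamma\|DX_j\|_F\big)s_t .$$

Hence $\|DX_j\|_F^2\ge\eta^2/(16\gamma^2)$. By Lemma 3.3, at least a fraction $\eta/4$ of the batches are accurate, which proves (7).

**Some Trial Never Ends.** Suppose that all trials end. Consider a node of depth less than $n$ with $\|D\|_F^2\le m\gamma^2$. The root is such a node.

Since $\operatorname{tr}\Sigma\le1$, the eigenvalues of $\Sigma$ satisfy $\lambda_i\le1/i$. Therefore

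$$\sum_{i>n}\lambda_i\|D\phi_i\|^2\le m\gamma^2/n\le\theta/4 .$$

By (7), some $i\le\min(d,n)$ has $\|D\phi_i\|^2\ge\theta/2$. Choose a grid point $g$ with $\|g-K_0\phi_i\|^2\le\theta/4$. The corresponding child has error matrix

$$D'=D(I-\phi_i\phi_i^\top)+(g-K_0\phi_i)\phi_i^\top,\qquad\|D'\|_F^2\le\|D\|_F^2-\theta/4 .$$

Each node is tried once and all its children use the same stored eigenvectors, so this child is visited. Repeating the argument $n$ times gives a visited node with $\|D\|_F^2\le0$. This contradicts (7).

**Bounding the Gain.** Every node has at most $n(22\gamma/\sqrt\theta)^m$ children. The number $N$ of nodes thus satisfies

$$\log N\le Cm^2\gamma^4\eta^{-3}\log(2\gamma/\eta).$$

Passing to a child increases $\|K\|_F^2$ by at most $\gamma^2$. With Lemma 3.3, this gives $\|\nu_t\|\le\Lambda\|x_t\|$ for $\Lambda=\gamma\sqrt n+M\sqrt{2J}$.

By (4), each batch multiplies $s_t$ by at most $(8\gamma/\eta)(2+\gamma+M+\Lambda)^2$. This includes the last batch, which never ends. There are at most $NJ$ batches, so Algorithm 2 is an $(a,G,\Lambda)$-regulator with

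$$\log G\le NJ\log\big((8\gamma/\eta)(2+\gamma+M+\Lambda)^2\big).$$

Apply Lemma 3.2 with $a-h=\eta/\gamma$, and absorb polynomial factors in $m,\gamma,1/\eta$ into the exponential. ∎

## E Proof of Theorem 6.1

Let $\epsilon=1/(\gamma-2)\le1$, and let $H\in\mathbb R^{k\times m}$ satisfy $HH^\top=I$. Consider the state $x=(\zeta,\chi)\in\mathbb R^k\times\mathbb R^m$ with nominal dynamics

$$\zeta_{t+1}=\zeta_t+\epsilon H\chi_t,\qquad\chi_{t+1}=u_t .$$

Any remaining coordinates are mapped to zero and play no role.

Put $\psi=\zeta+\epsilon H\chi$ and $K^\star x=-H^\top\psi/\epsilon$. Then $A_\star x=(\psi,-H^\top\psi/\epsilon)$, so $A_\star^2=0$ and $\|A_\star\|=\epsilon+1/\epsilon$. Its gain is at most $1+\|A_\star\|\le\gamma$. Also $\|A\|,\|B\|,\|K^\star\|\le\gamma\le M$, so Assumption 2.1 holds.

Let $f_0$ be a unit vector in the $\zeta$ coordinates, and let $f_t=0$ for $t\ge1$. The misspecification acts only on $\zeta$. We fix a deterministic controller and show that it fails with probability at least $1/2$ over a random $H$. The claim for randomized controllers follows by conditioning on their randomness and exchanging expectations.

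### E.1 Part (a)

Here we take $k=1$, with $H$ uniform on $\{\pm m^{-1/2}\}^m$. Put $h'=h/\sqrt2$. Let $w_t$ be $h'\zeta_t$ minus the projection of $\epsilon H\chi_t$ onto $[-h'\|\chi_t\|,h'\|\chi_t\|]$. Then $\|w_t\|\le h\|x_t\|$.

Run the controller on the reference system $\zeta_{t+1}=(1+h')\zeta_t$, $\chi_{t+1}=u_t$, with the same $f$. This trajectory does not depend on $H$. Since $h'/\epsilon\ge\rho/(3\sqrt2)$, Hoeffding's inequality gives

$$\Pr\big(|\epsilon H\chi_t|>h'\|\chi_t\|\big)\le2e^{-\rho^2m/36}.$$

Let $T=\lfloor e^{\rho^2m/36}/4\rfloor$. With probability at least $1/2$, none of these events occurs for $1\le t\le T$. The true and reference trajectories then agree through time $T+1$. Since $h\le1/3$, we get $|\zeta_{T+1}|=(1+h')^T\ge e^{hT/2}$. ∎

### E.2 Part (b)

Let $U$ be Haar distributed on the $k\times k$ orthogonal matrices. Take $H=[I,U]/\sqrt2$, with a zero column appended if $m$ is odd. Write $\chi',\chi''$ for the first two groups of $k$ coordinates of $\chi$. Put $\beta=\epsilon/\sqrt2$ and $S_t=s_t^2$. Then $h=(1+\delta)\beta$ and $\delta<1$.

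**Reference Trajectory.** Let $\tau_1=1$, and let $\tau_{j+1}$ be the first $t>\tau_j$ with $S_t>(1+1/k)S_{\tau_j}$. Stage $j$ is the interval $[\tau_j,\tau_{j+1})$. Its active coordinate $i_j\in\{1,\dots,k\}$ is congruent to $j$ modulo $k$. For $t\ge1$, let

$$\zeta_{t+1}=\zeta_t+\beta(\chi_t'-c_t)+n_t,\qquad\chi_{t+1}=u_t,$$

where $c_t$ and $n_t$ are defined as follows.

- At $t=\tau_j$, set $c_t=0$ and $n_t=\pm\sigma_j\mathbf 1_{i_j}$, with $\sigma_j^2=\delta^2\beta^2S_{\tau_j}/(8k)$. Choose the sign so that $|\zeta_{t+1,i_j}|\ge\sigma_j$.
- For $\tau_j<t<\tau_{j+1}$, set $n_t=0$ and $c_t=\chi'_{t,i_j}\mathbf 1_{i_j}$. This freezes the active coordinate.

The trajectory does not depend on $U$. Each step of stage $j$ adds at least $\sigma_j^2$ to $S_t$, so a stage lasts at most $9/(\delta\beta)^2$ steps. Using $S_1\ge1$ and $(1+1/k)^k\ge2$, we obtain

$$\log_2s_{T+1}\ge\frac1{2k}\Big\lfloor\frac{\delta^2\beta^2T}9\Big\rfloor. \tag{8}$$

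**Budget.** The true system follows the reference trajectory if

$$w_t=n_t-\beta(c_t+U\chi_t'').$$

The adversary uses this rule until it would violate (1), and plays zero from then on. Summing a geometric series along the reference trajectory gives

$$\|n_{1:t}\|^2\le\frac{\delta^2\beta^2}{8k}(k+1)S_t\le\frac{\delta^2\beta^2}4S_t .$$

For the other part of $w$,

$$\sum_{l=1}^t\|c_l+U\chi_l''\|^2\le S_t+2\langle U,Z_t\rangle,\qquad Z_t=\sum_{l=1}^tc_l(\chi_l'')^\top .$$

Stage $j$ contributes only to row $i_j$ of $Z_t$. Its contribution has norm at most

$$\frac12\sum_{\tau_j<l<\tau_{j+1}}\|x_l\|^2\le\frac{S_{\tau_j}}{2k}.$$

The value $S_{\tau_j}$ at least doubles between successive stages with the same active coordinate. Each row of $Z_t$ therefore has norm at most $S_t/k$, and $\|Z_t\|_F\le S_t/\sqrt k$.

**Concentration.** A standard Gaussian $k\times k$ matrix has polar decomposition $UP$, where $U$ is Haar, $P$ is independent of $U$, and $\mathbb EP=\mu I$. A uniformly chosen singular value has mean $\mu$, second moment $k$ and fourth moment $k(2k+1)$. Hölder's inequality gives $\mu^2\ge k/3$. By Jensen's inequality, for any fixed $Z$ and real $\lambda$,

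$$\mathbb Ee^{\lambda\mu\langle U,Z\rangle}\le\mathbb Ee^{\lambda\langle UP,Z\rangle}=e^{\lambda^2\|Z\|_F^2/2}.$$

Consequently,

$$\Pr\big(2\langle U,Z_t\rangle>\delta S_t\big)\le e^{-\delta^2k^2/24}.$$

Take $T=\lfloor e^{\delta^2k^2/24}/2\rfloor$. With probability at least $1/2$, every $t\le T$ satisfies

$$\|w_{0:t}\|\le\beta\big(\sqrt{1+\delta}+\delta/2\big)s_t\le hs_t .$$

The true trajectory then obeys (8), and $\beta^2\ge1/(2\gamma^2)$ gives the claim. ∎

## F Proof of Lemmas

### F.1 Proof of Lemma 3.2

Fix $T$ and let $F=\|f_{0:T-1}\|$. Set $w_t=f_t=0$ for $t\ge T$, which does not change $x_{0:T}$. Define

$$\delta=\frac{a-h}3,\qquad\sigma=\frac\delta{2M},\qquad\epsilon=\frac{\delta\sigma}\Lambda,\qquad\xi=\frac{2M\sqrt m}\epsilon,\qquad\bar G=(4M\xi)^mG .$$

The controller plays zero until $s_t>0$, and then runs in epochs. An epoch starting at $t_0$ has two parts.

1. For $i=1,\dots,m$, play $u_t=\xi s_t\mathbf 1_i$ at time $t=t_0+i-1$. Take $x_{t+1}/(\xi s_t)$ as column $i$ of a matrix $\widehat B$.
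2. Let $EDV^\top$ be the part of the singular value decomposition of $\widehat B$ with singular values at least $\sigma$. From time $t_1=t_0+m$, run the regulator for $E$ and play $u_t=VD^{-1}\nu_t$, so that $\widehat Bu_t=E\nu_t$.

A new epoch starts as soon as $s_t>\bar Gs_{t_0}$. If a prescribed input is undefined or has norm above $\xi s_t$, the controller plays zero for the rest of the epoch.

**An epoch with $s_{t_0}\ge F/\delta$ never ends.** In such an epoch, $\|(w+f)_{0:t}\|\le(h+\delta)s_t$. Each column of $\widehat B$ has error at most $2M/\xi$, so $\|\widehat B-B\|\le\epsilon$ and $\|\Pi B\|\le2\sigma$. Also $s_{t_1}\le(4M\xi)^ms_{t_0}$. If $m=d$ and $\|B^{-1}\|\le M$, all singular values of $\widehat B$ are at least $1/M-\epsilon\ge\sigma$, so $r=d$.

From time $t_1$, the system has the form (3) with $\Theta^\star=E^\top A$ and

$$\omega_t=w_t+f_t-\Pi BK^\star x_t+(B-\widehat B)u_t .$$

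If $\|\nu_{t_1:t}\|\le\Lambda s_t$, then $\|u_t\|\le\Lambda s_t/\sigma\le\xi s_t$ and

$$\|\omega_{t_1:t}\|\le(h+\delta+2\sigma M+\epsilon\Lambda/\sigma)s_t=as_t .$$

By causality and induction, these bounds hold for all $t\ge t_1$. Hence $s_t\le Gs_{t_1}\le\bar Gs_{t_0}$, and the epoch never ends.

**Gain.** In every epoch, $s_{t+1}\le4M\xi s_t+F$. The first epoch starts with $s_{t_0}\le F$. Any later epoch follows one that started below $F/\delta$, so it starts with $s_{t_0}\le5M\xi\bar GF/\delta$. Thus $s_T\le5M\xi\bar G^2F/\delta$. Taking logarithms proves the lemma. ∎

### F.2 Proof of Lemma 3.3

Let $\lambda=a^2/M^2$, and let $F_j$ be the objective defining $\Theta_j$, for $j\le J+1$. Put

$$V_j=\lambda I+\sum_{i<j}X_iX_i^\top,\qquad q_j=\|V_j^{-1/2}X_j\|^2,\qquad\ell_j=\|Y_j-\Theta_jX_j\|_F .$$

The norm bound follows from $\lambda\|\Theta_j\|_F^2\le F_j(\Theta^\star)\le(d+J)a^2$. This uses only the blocks before $j$.

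Since $F_j(\Theta)=\min F_j+\|(\Theta-\Theta_j)V_j^{1/2}\|_F^2$, the triangle inequality gives

$$\min F_{j+1}-\min F_j\ge\min_{p\ge0}\big\{p^2+(\ell_j-\sqrt{q_j}\,p)_+^2\big\}=\frac{\ell_j^2}{1+q_j}.$$

Summing and comparing with $F_{J+1}(\Theta^\star)$, we get

$$\sum_{j=1}^J\Big(\frac{\ell_j^2}{1+q_j}-\|W_j\|_F^2\Big)\le da^2. \tag{9}$$

Call $j$ *bad* if $q_j>\eta/4$. We have $\det V_{j+1}\ge(1+q_j)\det V_j$ and $\det V_{J+1}\le(\lambda+J/d)^d$. The number of bad indices thus satisfies

$$J_{\rm bad}\le\frac{5d}\eta\log\Big(1+\frac J{\lambda d}\Big).$$

If the constant in the definition of $J$ is large enough, then $d+J_{\rm bad}\le\eta J/8$.

An index that is neither bad nor accurate contributes at least $(\eta-q_j)a^2/(1+q_j)\ge3\eta a^2/5$ to (9). Every other index contributes at least $-a^2$. If there are $k$ such other indices, then $\frac35\eta(J-k)-k\le d$, so $k\ge3\eta J/8-d$. At least $k-J_{\rm bad}\ge\eta J/4$ of them are accurate. ∎

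### F.3 Proof of Lemma 4.1

Every stored block has loss greater than $(1+\eta)a^2\ge\|W\|_F^2+\eta a^2$, so none is accurate. By Lemma 3.3, fewer than $J$ blocks are stored. Thus $\mathcal C$ runs at most $J$ times, and $\|\Theta\|\le M\sqrt{2J}$ throughout.

Consider a run starting at $\tau$. At every time $t$ before the next switch, (5) gives

$$\|e_{\tau:t}\|^2\le\|(\Pi\omega)_{\tau:t}\|^2+(1+\eta)a^2s_t^2\le b^2s_t^2,$$

where $\Pi=0$ if $r=d$. By causality, $s_t\le Gs_\tau$ and $\|v_{\tau:t}\|\le\Lambda s_t$ up to and including the switching time.

Summing squares over the runs gives $\|\nu_{t_0:t}\|\le\Lambda's_t$. By (4), each run multiplies $s_t$ by at most $G(2+\gamma+M+\Lambda')$. ∎

### F.4 Proof of Lemma 4.2

The plant is $x_{t+1}=A_0x_t+Ev_t+e_t$, with $\|e_{t_0:t}\|\le bs_t$. Set

$$\kappa_0=48\gamma^2,\quad\kappa_1=2\gamma\kappa_0,\quad L=6\gamma\kappa_0,\quad n=\lceil8L^2\rceil,\quad\varepsilon=\frac1{128\gamma^2\kappa_1},\quad\alpha=24\gamma\kappa_1b .$$

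For $b\le c\gamma^{-9}$, we have $6\alpha\le\varepsilon$ and $4L^4b^2\le1/2$.

**Step 1: Finite-horizon controllers.** Index a window of length $k$ from zero. Put $z_i=(x_i,v_i)$, $z=z_{0:k-1}$ and $\bar e=(x_0,e_{0:k-2})$. Call a matrix *causal* if it is block lower triangular in time.

The dynamics read $\mathsf Tz=\bar e$ for a causal $\mathsf T$. Since $A_0$ and $E$ have orthogonal ranges, $\|\mathsf T\|\le1+\gamma\le2\gamma$. The feedback $v_i=K_0x_i$ defines a causal right inverse $\Phi$ of $\mathsf T$. Under this feedback $v_i=E^\top(x_{i+1}-e_i)$, so (2) gives $\|\Phi\|\le3\gamma$. Hence $P=I-\Phi\mathsf T$ is a causal projection onto $\mathcal N_k=\ker\mathsf T$, with $\|P\|\le7\gamma^2$.

Call a causal matrix $\mathsf C\in\mathbb R^{rk\times(d+r)k}$ *$\kappa$-good* if

$$\|\mathsf C\|\le\kappa\qquad\text{and}\qquad\|\mathsf Cz\|\ge\|z\|\ \text{ for all }z\in\mathcal N_k .$$

Elements of $\mathcal N_k$ are parametrized by $v$, with $x_i$ depending only on earlier inputs. For good $\mathsf C$, the resulting map $v\mapsto\mathsf Cz$ is square, causal and injective. Its diagonal blocks, which are the coefficients of $v_i$ in $(\mathsf Cz)_i$, are therefore invertible. So for any reference $g$, a controller can enforce $\mathsf Cz=g$ online, whatever the disturbance.

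The inverse $\Psi:\mathbb R^{rk}\to\mathcal N_k$ of $\mathsf C|_{\mathcal N_k}$ is causal, with singular values in $[1/\kappa,1]$. Since $z-\Phi\bar e\in\mathcal N_k$, the closed loop satisfies

$$z=\Psi g+(I-\Psi\mathsf C)\Phi\bar e,\qquad\|(I-\Psi\mathsf C)\Phi\|\le6\gamma\kappa. \tag{10}$$

We construct a $\kappa_0$-good controller for each horizon up to $n$. For $k=1$, take $\mathsf Cz=v_0$. Given a $\kappa_0$-good $\mathsf C'$ for horizon $k-1$, define

$$\mathsf Cz=(2\gamma\,\mathsf C'z_{0:k-2},\ v_{k-1}).$$

This is $\kappa_1$-good, because $\|x_{k-1}\|\le\gamma\|z_{k-2}\|$ on $\mathcal N_k$. Steps 2 and 3 turn it into a $\kappa_0$-good controller.

**Step 2: Lazy identification of $\Psi$.** An *experiment* with probe $g$, where $\|g\|\le1$, starts at the current time $\tau$ and lasts $k$ steps. It enforces $\mathsf Cz=\xi g$ with $\xi=s_\tau/b$. In this window,

$$\|\bar e\|\le s_\tau+b(s_\tau+\|z\|)\le b(2\xi+\|z\|).$$

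By (10), $\|z-\xi\Psi g\|\le\frac\alpha4(2\xi+\|z\|)$. Since $\alpha\le1$, it follows that

$$\|z\|\le2\xi,\qquad\|z/\xi-\Psi g\|\le\alpha. \tag{11}$$

Including its final transition, an experiment multiplies $s_t$ by at most $8\gamma/b$.

Let $q=\lfloor\varepsilon^2/(36\alpha^2)\rfloor\ge1$. Split the $rk$ probe coordinates into at most $q$ nonempty groups, each of size at most

$$p=\lceil mn/q\rceil\le1+C\gamma^{24}b^2m .$$

A *pass* runs one experiment for each group and each point of the grid $\mathcal G(\cdot,1/2)$ supported on that group.

Maintain a ridge estimate $\widehat\Psi$ as in Lemma 3.3, with parameters $(rk,1,\alpha,1)$. Store the block $(g,z/\xi)$ and update the estimate only when $\|z/\xi-\widehat\Psi g\|>2\alpha$. By (11), no stored block is accurate. Hence within $J(rk,1,\alpha,1)$ passes there is a pass with no update, and we stop after it.

At that point $\|(\widehat\Psi-\Psi)g\|\le3\alpha$ for every probe $g$. The grids are $1/2$-nets, so $\widehat\Psi-\Psi$ has norm at most $6\alpha$ on each group. Therefore

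$$\|\widehat\Psi-\Psi\|\le6\alpha\sqrt q\le\varepsilon .$$

**Step 3: Redesign.** Factor $\widehat\Psi^\top\widehat\Psi=R^\top R$ with $R$ lower triangular. Then $\|R^{-1}\|\le2\kappa_1$. The matrix $\widehat N=\widehat\Psi R^{-1}$ is an isometry, $N=\Psi R^{-1}$ has range $\mathcal N_k$, and

$$\|N-\widehat N\|\le1/(64\gamma^2).$$

Find a causal $D$ satisfying the convex constraints

$$\|D\|\le16\gamma^2,\qquad\|D\widehat N-I\|\le1/4 .$$

These are strictly feasible. Indeed, $D^*=R\,\mathsf CP$ is causal and satisfies $ND^*=P$ and $D^*N=I$. The first identity gives $\|D^*\|\le8\gamma^2$, and the second then gives $\|D^*\widehat N-I\|\le1/8$.

Any solution has $\|DN-I\|\le1/2$. For $z=Ng$, we obtain $\|3Dz\|\ge\frac32\|g\|\ge\|z\|$. Thus $3D$ is $\kappa_0$-good, which completes the induction.

**Step 4: Infinite horizon.** From the time $t_1$ at which the experiments finish, run the $\kappa_0$-good controller of horizon $n$ with reference zero, in segments. A segment starting at $\tau$ is replaced by a new one at time $\tau'$. Here $\tau'$ is the first time after $\tau$ with $\|x_{\tau'}\|\le\|x_\tau\|/2$, or $\tau+n-1$ if that comes earlier.

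The operator in (10) is causal, so within a segment

$$\|z_{\tau:t}\|^2\le L^2\big(\|x_\tau\|^2+\|e_{\tau:t-1}\|^2\big). \tag{12}$$

For the states, this bound also holds at $t=\tau'$. Let $\mathcal E=\|e_{\tau:\tau'-1}\|^2$. If the state has not halved by time $\tau'$, then

$$n\|x_\tau\|^2/4\le L^2(\|x_\tau\|^2+\mathcal E),$$

so $\|x_\tau\|^2\le\mathcal E$. In either case,

$$\|x_{\tau'}\|^2\le\tfrac14\|x_\tau\|^2+2L^2\mathcal E .$$

The squared initial states of the segments begun by time $t$ therefore sum to at most $\frac43(s_{t_1}^2+2L^2b^2s_t^2)$. Summing (12) gives

$$\|z_{t_1:t}\|^2\le2L^2s_{t_1}^2+4L^4b^2s_t^2\le2L^2s_{t_1}^2+s_t^2/2 .$$

Hence $s_t\le3Ls_{t_1}$ and $\|v_{t_1:t}\|\le2Ls_t$ for all $t\ge t_1$.

**Step 5: Counting.** The total number of experiments is at most

$$Q=n\cdot J(mn,1,\alpha,1)\cdot mn\cdot22^p .$$

By (11) and Step 4, we may take $G=3L(8\gamma/b)^Q$ and $\Lambda=2\sqrt Q/b+2L$. Substituting the bound on $p$ proves the lemma. ∎
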